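\documentclass[conference,12pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\Prf{\vspace{1ex}\noindent{\bf Proof: }}
\def\endpf{\hfill$\blacksquare$\par\vspace{1ex}}

\begin{document}

\title{Stable Relay Activation under First-to-Deliver Rewards in DTNs with Heterogeneous Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minority game in which the relays of a Delay Tolerant Network (DTN) pay to be active and only the first to deliver is rewarded. When relays move differently, three of them are enough to destroy every pure equilibrium. We ask how far from equilibrium such a network can be. For independent, continuously distributed delivery times, the distance is bounded by a universal constant, whatever the distributions, the costs and the number of relays. The relays can be called one at a time, each waking up if this is profitable when it is called, so that in the end no silent relay wishes to join and every active relay recovers at least $1/15$ of its cost. No calling order can guarantee more than $1/3$, and no choice of active set can guarantee more than $(\sqrt5-1)/2$. For a mixture of $d$ independent models, which covers distinct sources and a common random environment, an active set exists with $15$ replaced by $O(d^2\log(2d))$. Finally, relays cannot always reach such a state on their own: for every amount of hysteresis, there are an independent network and an initial state from which threshold switching cycles forever under every schedule.
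\end{abstract}

\section{Introduction}

A Delay Tolerant Network carries messages on mobile devices whose owners pay for the service in battery life. Chahin, Sidi, El-Azouzi, De Pellegrini and Walrand \cite{source} proposed to recruit these devices by rewarding the first relay that reaches the destination. Every additional active relay lowers the prospects of the others, so activation becomes a minority game. The source then uses the reward to place the equilibrium at the operating point it needs.

In \cite{source} the relays differ in energy cost but share one mobility pattern, and heterogeneous mobility is left for future work. With a common pattern, the chance of winning depends only on the number of active relays. A pure equilibrium is then easy to build: call the relays from the cheapest to the most expensive, relative to their rewards, and let each one join if joining pays.

With different patterns there is no such ranking. A bus that is either very fast or very late cannot be ranked against a steady pedestrian, and delivery times can beat each other in a cycle, like nontransitive dice. A relay may join with good reason and then lose its income to a newcomer, which is ruined in turn. This leads to our question: {\em how unstable can heterogeneous mobility make the first-to-deliver reward?}

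Call a set of active relays {\em $K$-stable} if no silent relay would gain by joining and every active relay recovers at least $1/K$ of its cost. Pure equilibria are the case $K=1$. One might expect the best $K$ to grow with the number of relays, or with the spread of their speeds and costs.

{\noindent\em Contribution of the paper:} We show that it does not. All delivery times below have continuous distributions up to the deadline.
\begin{itemize}
\item If delivery times are independent, some calling order produces a $15$-stable set (Theorem~\ref{thm:main}). The order is found by one sweep of the time axis. The constant cannot be lowered below $3$ for calling orders, nor below the golden ratio for arbitrary sets (Proposition~\ref{prop:lower}).
\item If the payoff is a weighted sum of $d$ independent races, with weights common to all relays, then a $K$-stable set exists with $K=O(d^2\log(2d))$ (Theorem~\ref{thm:mix}).
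\item Suppose that relays join when this is profitable and leave only when their income drops below $1/K$ of their cost. For every $K>1$ there is an independent network in which this rule has a cycle that no schedule can leave (Theorem~\ref{thm:cycle}).
\end{itemize}

\begin{remark}
The last result rules out the usual route to approximate pure equilibria. For no $K$ do all these games have a potential that increases along the moves just described. Our existence proofs instead bound the total harm that later entrants can do to earlier ones.
\end{remark}

\textbf{Background on entry games and stable menus:}\\
{\em Entry games.} When payoffs decrease with the number of entrants and depend on nothing else about them, pure equilibria exist even if players differ \cite{berry,milchtaich}. Ghosh and Kleinberg \cite{gk} study contests in which participation is the only decision and types are drawn from a common distribution. El-Azouzi et al.\ \cite{hetero} treat first-to-deliver rewards under heterogeneous mobility. There the source promises each relay it meets a reward that covers its expected cost, and the object of study is the expected payment.

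{\em Stable menus.} The closest work we know is that of Fish, Gonczarowski and Hart \cite{fgh}, which is related to matching with lower quotas \cite{biro}. They seek a menu, chosen among $N$ public goods, in which every offered good is the favorite offered good of at least $t$ agents and no missing good would attract $u$ agents. Reading goods as relays and agents as random outcomes, this is $K$-stability with $K\approx u/t$, equal costs and arbitrary dependence. They ask how the necessary ratio grows with $N$. The published bounds are about $8/3$ from below and about $N/2+\log_2(N+1)$ from above \cite{fish}. Our theorems remove the dependence on $N$ for independent random utility models and for mixtures of a bounded number of them, and they allow unequal costs. A cycle of greedy additions and removals, for dependent preferences and ratio $2$, appears in \cite[Example 4.2]{fgh}.

{\em Tools.} The examples in Proposition~\ref{prop:lower} are the nontransitive variables of Steinhaus and Trybu{\l}a \cite{st} and of Usiskin \cite{usiskin}. The sweep is a moving-knife procedure in the tradition of \cite{ds}, with an index designed for the present problem. Theorem~\ref{thm:mix} uses the rounding argument of Beck and Fiala \cite{bf}.

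Sec.~\ref{sec:model} sets out the model. Sec.~\ref{sec:relay} treats independent delivery times and Sec.~\ref{sec:source} treats mixtures. Sec.~\ref{sec:dyn} concerns distributed dynamics, and Sec.~\ref{sec:app} applies the results to two-hop routing. Secs.~\ref{sec:discuss} and \ref{sec:concl} discuss limitations and conclude.

\section{Network model}\label{sec:model}

\subsection{Mobility and reward mechanism}

There are $N$ relays, and a message has lifetime $\tau<\infty$. If relay $i$ is active, it delivers the message at a random time $X_i\in(0,\infty]$. Write $F_i(t)=\Pr(X_i\le t)$.

{\bf Assumption I}: the $X_i$ are independent, and each $F_i$ is continuous on $[0,\tau]$.

This describes two-hop routing with independently moving relays. For a set $A$ of relays, put
\begin{equation}\label{eq:P}
Q_A(t)=\prod_{j\in A}(1-F_j(t)),\qquad
P_i(A)=\int_0^\tau Q_{A\setminus\{i\}}(t)\,dF_i(t).
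\end{equation}
Thus $Q_A(t)$ is the probability that no member of $A$ has delivered by time $t$. The number $P_i(A)$ is the probability that $i$ delivers first, and in time, when it competes with $A\setminus\{i\}$. It can only decrease as $A$ grows. If all the $F_i$ coincide, then $P_i(A)=(1-(1-F_i(\tau))^k)/k$ with $k=|A\cup\{i\}|$, as in \cite{source}.

\subsection{Network Game}

We use the utilities of the heterogeneous model of \cite{source}, with $n_s$ statistically identical sources. A silent relay has utility $0$. An active relay has utility $n_sr_iP_i(A)-g_i\tau$, where $r_i>0$ is its reward and $g_i>0$ is its energy cost per unit time. Its break-even probability is $c_i=g_i\tau/(n_sr_i)$.

\begin{definition}
Let $K\ge1$. A set $A$ is {\bf $K$-stable} if
\begin{equation}\label{eq:stable}
P_i(A)\le c_i\quad\text{for all } i\notin A,\qquad\qquad
P_i(A)\ge c_i/K\quad\text{for all } i\in A.
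\end{equation}
\end{definition}

The $1$-stable sets are the pure Nash equilibria. A $K$-stable set becomes an exact equilibrium when the rewards of its members are multiplied by $K$.

\begin{definition}
A {\bf calling order} is an ordering of the relays. Starting from $A=\emptyset$, each relay in turn joins $A$ if and only if $P_i(A)>c_i$. The final set is the {\bf outcome} of the order.
\end{definition}

By monotonicity, every outcome satisfies the first condition in (\ref{eq:stable}). The difficulty lies in the second.

\section{Heterogeneous relay-dependent mobility}\label{sec:relay}

Assumption I holds throughout this section.

\subsection{\bf Pure Nash Equilibrium}

We begin with what cannot be achieved.

\begin{lemma}\label{lem:rival}
Let $K\ge1$ and let every $c_i$ equal $c=K/(K+1)$. Suppose that every relay $i$ has a {\em rival}, that is, a relay $j\ne i$ with $P_j(\{i\})>c$. Then no calling order has a $K$-stable outcome. If $N=3$, no set is $K$-stable.
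\end{lemma}

\Prf
A set with at most one member violates the first condition in (\ref{eq:stable}). If $j$ is a rival of $i$, then $P_i(\{j\})\le1-P_j(\{i\})<1-c=c/K$. Hence a set containing a relay and one of its rivals violates the second condition.

The outcome of a calling order has at least two members, and the second to join is a rival of the first. This proves the first claim. Since $c\ge1/2$, two relays cannot be rivals of each other. For $N=3$, each of the three pairs therefore consists of a relay and its rival, which proves the second claim.
\endpf

In our examples, $[0,\tau]$ is cut into equal consecutive {\em slots}. Delivery in a slot means delivery at a uniformly distributed time in it.

\begin{proposition}\label{prop:lower}
Let $\varphi=(1+\sqrt5)/2$.\\
(i) For $1\le K<\varphi$, there is a network of three relays with no $K$-stable set.\\
(ii) For $1\le K<3$, there is a network in which no calling order has a $K$-stable outcome.
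\end{proposition}

\Prf
(i) Let $p=1/\varphi$, so that $1-p^2=p$. Relay 1 delivers in slot 4 with probability $p$ and otherwise in slot 1. Relay 2 delivers in slot 2 with probability $p$ and otherwise in slot 5. Relay 3 delivers in slot 3. Each of the events $X_1<X_2$, $X_2<X_3$ and $X_3<X_1$ has probability $p$. Since $K<\varphi$ means $K/(K+1)<p$, Lemma~\ref{lem:rival} applies.

(ii) Relay $k\in\{1,\dots,N\}$ delivers in slot $k$ with probability $x_k=(k-1)/(N-1)$ and otherwise in slot $N+k$. Then $\Pr(X_1<X_N)=0$ and
\[
\Pr(X_{k+1}<X_k)=x_{k+1}(1-x_k)\le \frac{N^2}{4(N-1)^2}.
\]
For large $N$ the right side is less than $1/(K+1)$, so Lemma~\ref{lem:rival} applies.
\endpf

\subsection{\bf The wake-up algorithm}

We now build a good calling order. A virtual time $t$ runs from $0$ to $\tau$ while the active set $A$ grows. Let $A(t)$ be the active set after all calls made at times up to and including $t$, and define
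\[
q(t)=Q_{A(t)}(t),\qquad B_i(t)=\int_0^t q(\sigma)\,dF_i(\sigma).
\]
The {\em balance} $B_i(t)$ is an optimistic estimate of the probability that $i$ wins before time $t$, because $q(\sigma)$ ignores the relays that join after $\sigma$.

It is tempting to call a relay when its balance reaches $c_i$. The danger is that many relays may collect almost all of their balance early and cross the threshold late. Together they would take the early deliveries on which previous entrants were counting. We therefore use the {\em index}
\begin{equation}\label{eq:index}
V_i=B_i(t)+\theta\,Q_A(t)F_i(t),\qquad \theta=\tfrac32,
\end{equation}
where $A$ is the current active set. The second term shrinks whenever another relay joins, and only new probability mass can make up the loss. We write $\kappa=1/(1+\theta)=2/5$.

\begin{algorithm}[h]
\caption{Wake-up sweep}\label{alg:sweep}
\begin{algorithmic}[1]
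\STATE Set $t=0$ and $A=\emptyset$. No relay has been called.
\STATE Keeping $A$ fixed, advance $t$ to the first time in $[t,\tau]$ at which an uncalled relay has $V_i=c_i$. If there is no such time, set $t=\tau$ and go to step 4.
\STATE Call one such relay $i$. If $P_i(A)>c_i$, add it to $A$ and recompute the indices. Return to step 2.
\STATE Call the remaining relays in any order.
\end{algorithmic}
\end{algorithm}

Each index starts at $0$, is continuous between activations, and can only fall at an activation. So the sweep is well defined, and $V_i\le c_i$ holds as long as $i$ has not been called.

\begin{lemma}\label{lem:basic}
No relay joins in step 4. If relay $i$ joins the set $A$ at time $t$ in step 3, then
\[
Q_A(t)>0,\qquad F_i(t)<\kappa,\qquad B_i(t)\ge\kappa c_i .
\]
\end{lemma}

\Prf
Let $(t,A)$ be the current state and let $i\notin A$. For $\sigma<t$ we have $A(\sigma)\subseteq A$, and so $q(\sigma)\ge Q_A(\sigma)\ge Q_A(t)$. It follows that
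\begin{equation}\label{eq:basic}
Q_A(t)F_i(t)\le B_i(t),\qquad
P_i(A)\le B_i(t)+Q_A(t)\big(F_i(\tau)-F_i(t)\big).
\end{equation}
In step 4 we have $t=\tau$, so $P_i(A)\le B_i(\tau)\le V_i\le c_i$.

If $i$ joins in step 3, then $V_i=c_i<P_i(A)$. The second inequality in (\ref{eq:basic}) gives $\theta Q_A(t)F_i(t)<Q_A(t)(1-F_i(t))$, which proves the first two claims. The first inequality gives $c_i=V_i\le(1+\theta)B_i(t)$.
\endpf

Number the relays that join as $1,\dots,n$, in order of joining, and let $t_1\le\dots\le t_n$ be their joining times. Put
\[
p_k=F_k(t_k)\in(0,\kappa),\qquad \rho_k=\frac{1-p_k}{1-\kappa p_k}\in(0,1).
\]
The next lemma is the key step. It says that a relay which joins after many others has little mass at the times when they joined.

\begin{lemma}\label{lem:growth}
For $1\le j\le k\le n$ we have $F_k(t_j)\le p_k\prod_{m=j}^{k-1}\rho_m$.
\end{lemma}

\Prf
Let $u_m=Q_{\{1,\dots,m-1\}}(t_m)$ and $v_m=u_m(1-p_m)$. These are the values of $Q_A(t)$ just before and just after $m$ joins, and both are positive by Lemma~\ref{lem:basic}. We have $q\le v_m$ on $(t_m,t_{m+1})$, and $u_{m+1}\le v_m$.

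Fix $k$. For $m\le k$ put
\[
f_m=F_k(t_m),\qquad \delta_m=c_k-B_k(t_m)-\theta u_mf_m,\qquad
z_m=f_m+\frac{\kappa\delta_m}{u_m}.
\]
Here $\delta_m$ is the value of $c_k-V_k$ just before $m$ joins. Hence $\delta_m\ge0$ and $\delta_k=0$. For $m<k$,
\begin{align*}
\delta_m-\delta_{m+1}
&=B_k(t_{m+1})-B_k(t_m)+\theta u_{m+1}f_{m+1}-\theta u_mf_m\\
&\le v_m(f_{m+1}-f_m)+\theta v_mf_{m+1}-\theta u_mf_m
=\frac{v_m}{\kappa}\Big(f_{m+1}-\frac{f_m}{\rho_m}\Big),
\end{align*}
where we used $\kappa(v_m+\theta u_m)=u_m(1-\kappa p_m)=v_m/\rho_m$. The same identity shows that $1/u_m\le\rho_m/v_m$. Therefore
\[
z_m\le\rho_m\Big(\frac{f_m}{\rho_m}+\frac{\kappa\delta_m}{v_m}\Big)
\le\rho_m\Big(f_{m+1}+\frac{\kappa\delta_{m+1}}{v_m}\Big)\le\rho_mz_{m+1}.
\]
The lemma follows, since $f_j\le z_j$ and $z_k=p_k$.
\endpf

\begin{lemma}\label{lem:damage}
Let $A^*=\{1,\dots,n\}$ be the outcome of the sweep. Then $Q_{A^*}(\sigma)\ge q(\sigma)/6$ for every $\sigma\in[0,\tau]$.
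\end{lemma}

\Prf
If no relay joins after $\sigma$, then $Q_{A^*}(\sigma)=q(\sigma)$. Otherwise let $j$ be the first index with $t_j>\sigma$, and put $y_k=\prod_{m=j}^{k-1}\rho_m$ for $j\le k\le n+1$. By Lemma~\ref{lem:growth} and the inequality $1-py\ge(1-p)^y$ for $y\in[0,1]$,
\begin{equation}\label{eq:damage}
Q_{A^*}(\sigma)=q(\sigma)\prod_{k=j}^n(1-F_k(\sigma))
\ge q(\sigma)\prod_{k=j}^n(1-p_k)^{y_k}.
\end{equation}
The function
\[
h(p)=-\frac{(1-\kappa p)\ln(1-p)}{p}=1+\sum_{l\ge1}\Big(\frac1{l+1}-\frac\kappa l\Big)p^l
\]
is increasing on $(0,1)$, because $\kappa\le1/2$. Also $y_k-y_{k+1}=y_k(1-\kappa)p_k/(1-\kappa p_k)$ and $y_j=1$. Hence
\[
-\sum_{k=j}^ny_k\ln(1-p_k)=\sum_{k=j}^n(y_k-y_{k+1})\frac{h(p_k)}{1-\kappa}
\le\frac{h(\kappa)}{1-\kappa}=\frac72\ln\frac53 .
\]
Since $(5/3)^7=78125/2187<36$, this is less than $\ln6$, and (\ref{eq:damage}) gives the claim.
\endpf

\subsection{\bf Approximate Nash Equilibrium}

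\begin{thm}\label{thm:main}
Under Assumption I, for any number of relays and any positive $c_1,\dots,c_N$, the calling order of Algorithm~\ref{alg:sweep} has a $15$-stable outcome.
\end{thm}

\Prf
The first condition in (\ref{eq:stable}) holds for every outcome. For $i\in A^*$, Lemmas~\ref{lem:damage} and \ref{lem:basic} give
\[
P_i(A^*)\ge\int_0^{t_i}Q_{A^*}(\sigma)\,dF_i(\sigma)\ge\frac{B_i(t_i)}6\ge\frac{\kappa c_i}{6}=\frac{c_i}{15}.
\]
\endpf

\begin{corollary}
Count the payoff of an active relay as its expected reward, and that of a silent relay as the energy $g_i\tau$ it saves. Under Assumption I there is a pure profile in which no relay can multiply its payoff by more than $\sqrt{15}<3.88$ by deviating.
\end{corollary}

\Prf
Apply Theorem~\ref{thm:main} with $\sqrt{15}\,c_i$ in place of $c_i$.
\endpf

\begin{remark}
In the setting of \cite{fgh}, suppose that a random agent ranks the goods by increasing $X_i$ and accepts those with $X_i\le\tau$, where the $X_i$ satisfy Assumption I. Let every $c_i$ be $15t$ divided by the size of the population. Theorem~\ref{thm:main} then gives a $(t,u)$-stable menu whenever $u>15t$, for any number of goods.
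\end{remark}

\section{Heterogeneous source-dependent mobility}\label{sec:source}

A relay may be fast for one source and slow for another. Delays may also be correlated through a common state, such as the traffic, which relays do not observe when they decide. Both cases are covered by
\begin{equation}\label{eq:mix}
P_i(A)=\sum_{s=1}^d\pi_s\int_0^\tau Q^s_{A\setminus\{i\}}(t)\,dF_i^s(t),
\qquad Q_A^s=\prod_{j\in A}(1-F_j^s).
\end{equation}
Here each of the $d$ {\em races} $(F_i^s)_i$ satisfies Assumption I. The weights $\pi_s>0$ sum to $1$ and are the same for all relays.

Theorem~\ref{thm:main} does not extend as it stands. Take $d$ relays and $d$ equally weighted races, and let the relays arrive in race $s$ in the cyclic order $s,s+1,\dots,s-1$. Each relay loses to its predecessor with probability $1-1/d$. The proof of Lemma~\ref{lem:rival} shows that no calling order has a $K$-stable outcome for $K<d-1$. Nevertheless, stable sets exist with a factor that depends only on $d$.

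\begin{thm}\label{thm:mix}
In the model (\ref{eq:mix}), for any number of relays and any positive $c_1,\dots,c_N$, there is a $K$-stable set with $K=960\,d(d+1)\ln(2d)$.
\end{thm}

We use one knife per race and move all of them in phases. Put
\[
M=60d\ln(2d),\qquad R=\frac{M+1}2,\qquad L_k=M^{-k},\qquad \hat c_i=\frac{c_i}{(d+1)M}.
\]
We have $M\ge8$ and $4M\le120(2d)^2\le(2d)^{10}$. Consequently
\begin{equation}\label{eq:M}
\frac{R}{(R-1)^2}\,d\ln(4M)\le\frac3M\cdot10\,d\ln(2d)=\frac12 .
\end{equation}
After phase $k$ the active set is $A_k$ and knife $s$ is at $t_k^s$. Initially $A_0=\emptyset$ and $t_0^s=0$. Define
\[
f_{i,k}=\sum_sF_i^s(t_k^s),\qquad
B_{i,k}=\sum_{j=1}^kL_j(f_{i,j}-f_{i,j-1}),\qquad
V_{i,k}=B_{i,k}+L_kf_{i,k}.
\]
The knives never move back and $L_j$ decreases, so
\begin{equation}\label{eq:VB}
2L_kf_{i,k}\le V_{i,k}\le2B_{i,k}.
\end{equation}
The {\em candidates} of phase $k\ge1$ form the set $C_k=\{i\notin A_{k-1}:\hat c_i\le L_k\}$.

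\begin{lemma}\label{lem:phase}
One can choose $t_k^s\in[t_{k-1}^s,\tau]$ and $E_k\subseteq C_k$ so that, with $A_k=A_{k-1}\cup E_k$:\\
(a) $V_{i,k}\ge\hat c_i$ for $i\in E_k$, and $V_{i,k}\le\hat c_i$ for $i\in C_k\setminus E_k$;\\
(b) if $t_k^s<\tau$, then $\pi_sQ^s_{A_k}(t_k^s)\le L_k$;\\
(c) if $t_k^s>t_{k-1}^s$, then $\pi_sQ^s_{A_k}(t_k^s)\ge L_k/4$.
\end{lemma}

\Prf
Regard $f_{i,k}$ and $V_{i,k}$ as continuous functions of the new knife positions $t=(t^s)_s$. For $x\in[0,1]^{C_k}$ put
\[
H_i^s=-\ln\max\{1-F_i^s(t^s),\,L_k/4\},\qquad
G_s(x,t)=\pi_sQ^s_{A_{k-1}}(t^s)\exp\Big(-\sum_{i\in C_k}x_iH_i^s\Big).
\]
Consider the map $x_i\mapsto x_i+V_{i,k}-\hat c_i$, $t^s\mapsto t^s+G_s(x,t)-L_k/2$, followed by projection on the box $[0,1]^{C_k}\times\prod_s[t^s_{k-1},\tau]$. By Brouwer's theorem it has a fixed point $(x,t)$. At this point,
\begin{align*}
x_i>0&\Rightarrow V_{i,k}\ge\hat c_i, & t^s>t^s_{k-1}&\Rightarrow G_s(x,t)\ge L_k/2,\\
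x_i<1&\Rightarrow V_{i,k}\le\hat c_i, & t^s<\tau&\Rightarrow G_s(x,t)\le L_k/2.
\end{align*}
Set $t_k^s=t^s$. If $0<x_i<1$, then $V_{i,k}=\hat c_i\le L_k$, so $f_{i,k}\le1/2$ by (\ref{eq:VB}). For such a relay $e^{-H_i^s}=1-F_i^s(t^s)$, and $\sum_sH_i^s\le-\ln(1-f_{i,k})\le\ln2$.

We round the fractional variables as in \cite{bf}. Call race $s$ {\em heavy} if the sum of $H_i^s$ over the currently fractional $i$ exceeds $\ln2$. While fractional variables remain, they outnumber the heavy races. We can therefore move them, preserving $\sum_ix_iH_i^s$ for every heavy $s$, until one of them reaches $0$ or $1$. Repeating this gives a vector $\bar x\in\{0,1\}^{C_k}$. The sum for race $s$ is constant while $s$ is heavy, and its net change afterwards is at most $\ln2$. So $G_s(\bar x,t)$ is within a factor $2$ of $G_s(x,t)$.

Let $E_k=\{i:\bar x_i=1\}$. Property (a) holds because the integer coordinates of $x$ were not changed. Property (b) follows from $\pi_sQ^s_{A_k}(t^s)\le G_s(\bar x,t)$. Finally, let $t^s>t^s_{k-1}$. Every $i$ with $x_i=1$ has $e^{-H_i^s}\ge G_s(x,t)>L_k/4$, and hence $e^{-H_i^s}=1-F_i^s(t^s)$. Thus $\pi_sQ^s_{A_k}(t^s)=G_s(\bar x,t)\ge L_k/4$, which is (c).
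\endpf

\noindent{\bf Proof of Theorem~\ref{thm:mix}: }
Run the phases until $L_k<\min_i\hat c_i$, and let $A^*$ be the final active set. Note that (b) also holds for $k=0$.

{\em Silent relays.} Let $i\notin A^*$, and let $k\ge1$ be the first index with $\hat c_i>L_k$. Then $B_{i,k-1}\le V_{i,k-1}\le\hat c_i$, by (a) if $k>1$ and trivially if $k=1$. By (b), $\pi_sQ^s_{A^*}\le L_{j-1}=ML_j$ on $(t^s_{j-1},\tau]$. Splitting the integrals in (\ref{eq:mix}) at the knife positions gives
\[
P_i(A^*)\le MB_{i,k-1}+dML_k\le(d+1)M\hat c_i=c_i .
\]

{\em Effect of later entrants.} Let $i\in E_k$. This relay was a candidate in all earlier phases, so (a) gives $\delta_j:=V_{i,k}-V_{i,j}\ge0$ for $0\le j\le k$. From the definitions, $\delta_{j-1}-\delta_j=2L_j(f_{i,j}-Rf_{i,j-1})$. Put $z_j=f_{i,j}+\delta_j/(2L_j)$. Then
\[
z_j=Rf_{i,j-1}+M\frac{\delta_{j-1}}{2L_{j-1}}\ge Rz_{j-1}.
\]
Since $z_k=f_{i,k}$, we obtain
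\begin{equation}\label{eq:geo}
f_{i,j}\le R^{\,j-k}f_{i,k}\qquad(i\in E_k,\ j\le k).
\end{equation}
If knife $s$ moves in phase $k$, then (b) for $k-1$ and (c) for $k$ give $Q^s_{E_k}(t_k^s)\ge1/(4M)$. Hence $\sum_{i\in E_k}F_i^s(t_k^s)\le\ln(4M)$. Summing over the knives that move, we get $\sum_{i\in E_k}(f_{i,k}-f_{i,k-1})\le d\ln(4M)$. By (\ref{eq:geo}) with $j=k-1$, this implies $\sum_{i\in E_k}f_{i,k}\le\frac R{R-1}d\ln(4M)$. Using (\ref{eq:geo}) again, and then (\ref{eq:M}), we find for every $j$
\[
\sum_{i\in A^*\setminus A_j}f_{i,j}\le\sum_{k>j}R^{\,j-k}\frac{R}{R-1}\,d\ln(4M)\le\frac12 .
\]
It follows that $Q^s_{A^*}(t_j^s)\ge Q^s_{A_j}(t_j^s)/2$ for all $s$ and $j$.

{\em Active relays.} Together with (c), the last inequality shows that $\pi_sQ^s_{A^*}\ge L_j/8$ on $(t^s_{j-1},t^s_j]$. For $i\in E_k$, (\ref{eq:VB}) and (a) now give
\[
P_i(A^*)\ge\frac{B_{i,k}}8\ge\frac{\hat c_i}{16}=\frac{c_i}{16(d+1)M}=\frac{c_i}K .
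\]
\endpf

\section{Distributed threshold dynamics}\label{sec:dyn}

We return to Assumption I. The definition of stability suggests a local rule with hysteresis $K$. A silent relay may switch on when $P_i(A)>c_i$, and an active relay may switch off when $P_i(A)<c_i/K$. The rest points of this rule are the $K$-stable sets. For $K\ge15$, Theorem~\ref{thm:main} provides a sequence of at most $N$ allowed switches from the all-silent state to a rest point. From other states there may be no such sequence, however large $K$ is.

\begin{thm}\label{thm:cycle}
For every $K>1$ there are a network satisfying Assumption I and a cyclic sequence of active sets with the following property. At each set of the sequence exactly one relay may switch, and its switch leads to the next set.
\end{thm}

\Prf
The active relays will form a queue of length $m$. Each arrival lowers the income of the others a little, and $m$ arrivals lower it by more than a factor $K$.

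{\em Parameters.} Put $\mu=m-\frac12$ and $\eta=(\ln K)/\mu$, where the integer $m\ge2$ is large enough that $K\eta e^{3\eta/2}<1$. Let $\omega(x)=1-e^{-x}$. For real $j$ define
\[
\Phi_j(a,b)=\omega(a)e^{-ja}+e^{-(m+1)a}\omega(b)e^{-jb}.
\]
The equation $\Phi_\mu(a,b)=\Phi_0(a,b)/K$ is equivalent to
\[
\omega(b)\big(1-Ke^{-\mu b}\big)=\omega(a)e^{(m+1)a}\big(Ke^{-\mu a}-1\big).
\]
The left side is a continuous increasing bijection from $[\eta,\infty)$ to $[0,1)$. For $a\in[0,\eta]$ the right side lies in $[0,K\eta e^{3\eta/2}]$, and it vanishes at $a=0$. So there is a continuous solution $b(a)\ge\eta$ with $b(0)=\eta$. Since $\Phi_j(a,b(a))$ is strictly decreasing in $j$, compactness gives $\epsilon>0$ such that
\begin{equation}\label{eq:margin}
\Phi_m+\epsilon\le\Phi_0/K\le\Phi_{m-1}-\epsilon\qquad\text{at }(a,b(a)),\text{ for all }a\in[0,\eta].
\end{equation}

{\em The network.} Take relays $0,\dots,N-1$, where $N>2m$ will be large. Put $a_k=\eta(1-k/N)$. Put $b_k=b(a_k)$ for $k<N-m$, and $b_k=\eta$ for $k\ge N-m$. Cut $[0,\tau]$ into $2N$ slots, assigned in order to the relays
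\[
N-1,\dots,1,0,\ N-1,\dots,1,0.
\]
Relay $k$ delivers in its first slot with probability $\omega(a_k)$. Failing that, it delivers in its second slot with probability $\omega(b_k)$, and otherwise never. Then
\begin{equation}\label{eq:Pk}
P_k(A)=\omega(a_k)\exp\Big(-\!\!\sum_{i\in A\setminus\{k\}}\!\!\alpha_k(i)\Big)
+e^{-a_k}\omega(b_k)\exp\Big(-\!\!\sum_{i\in A\setminus\{k\}}\!\!\beta_k(i)\Big),
\end{equation}
where $(\alpha_k(i),\beta_k(i))$ equals $(0,a_i)$ for $i<k$ and $(a_i,a_i+b_i)$ for $i>k$. Let $W_k=\{k-m,\dots,k-1\}$, with elements read modulo $N$.

{\em Claim 1: $W_k$ is the unique maximizer of $P_k$ among sets of $m$ relays other than $k$.}

Let $i\in W_k$ and $l\notin W_k\cup\{k\}$. By (\ref{eq:Pk}) it suffices to show that $\alpha_k(i)\le\alpha_k(l)$ and $\beta_k(i)<\beta_k(l)$. Suppose first that $i<k$, so that $\alpha_k(i)=0$. Then either $l<i$ and $\beta_k(l)=a_l>a_i$, or $l>k$ and $\beta_k(l)>\eta\ge a_i$. Suppose next that $i>k$. Then $i\ge N-m$ and $k<l<i$, so $a_l>a_i$ and $b_l\ge\eta=b_i$. This proves the claim.

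{\em Claim 2: for $0\le j\le m$, with elements read modulo $N$,}
\[
P_k(\{k+j-m,\dots,k+j\})=\Phi_j(a_k,b(a_k))+o(1)\quad\text{as }N\to\infty,\text{ uniformly in }k.
\]

In this set, $k$ has $m-j$ predecessors and $j$ successors. We have $b_i=b(a_i)+o(1)$ uniformly in $i$, because $b(0)=\eta$. If the set does not wrap around from $N-1$ to $0$, each predecessor contributes $(\alpha_k,\beta_k)=(0,a_k)+o(1)$ and each successor contributes $(a_k,a_k+b_k)+o(1)$. The claim then follows from (\ref{eq:Pk}).

If the set wraps around and $k<m$, a predecessor $i\ge N-m$ contributes $(0,\eta)+o(1)=(0,a_k)+o(1)$, as before. If it wraps around and $k\ge N-m$, then $a_k=o(1)$, so the first terms of (\ref{eq:Pk}) and of $\Phi_j$ are both $o(1)$. A successor $i<m$ then has $\beta_k(i)=\eta+o(1)=a_k+b_k+o(1)$, again as before. This proves the claim.

{\em The costs.} Fix $N$ so that the errors in Claim 2 are less than $\epsilon/3$. By Claim 1 we can choose a positive $c_k$ with $P_k(W_k)-\epsilon/3<c_k<P_k(W_k)$ that exceeds $P_k(W)$ for every other set $W$ of $m$ relays not containing $k$. Claim 2 with $j=0$ shows that $c_k/K$ differs from $\Phi_0(a_k,b(a_k))/K$ by less than $2\epsilon/3$. By (\ref{eq:margin}) and Claim 2, a member of a set of $m+1$ cyclically consecutive relays may switch off if and only if it has $m$ successors in that set.

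{\em The cycle.} At $W_k$, relay $k$ may switch on, and by the choice of the costs no other relay may do so. No member of $W_k$ may switch off, because it may not do so in the larger set $W_k\cup\{k\}$ unless it is $k-m$, and $k-m$ may not do so in the larger set $W_k\cup\{k-m-1\}$. At $W_k\cup\{k\}$, no relay may switch on, by monotonicity, and only $k-m$ may switch off. The trajectory is therefore forced to be
\[
W_k\ \to\ W_k\cup\{k\}\ \to\ W_{k+1}\ \to\ \cdots,
\]
and it returns to $W_k$ after $2N$ switches.
\endpf

\section{Application to Two-Hop Routing}\label{sec:app}

Pure equilibria already fail in the standard exponential contact model. Let relay $i$ meet the source at rate $\lambda_i$ and the destination at rate $\mu_i$, as in \cite{hetero}. Then $X_i$ is a sum of two independent exponential variables. If $X$ has rates $(a,b)$ and an independent $Y$ has rates $(x,y)$, integrating the tail of $Y$ against the law of $X$ gives
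\begin{equation}\label{eq:hypo}
\Pr(X<Y)=\frac{ab\,[\,ab+(a+b)(x+y)+x^2+xy+y^2\,]}{(a+x)(a+y)(b+x)(b+y)}.
\end{equation}

\begin{proposition}
Let three relays have rates $(5,1200)$, $(12,12)$ and $(7,29)$, and let $c_1=c_2=c_3=1/2$. For all sufficiently large $\tau$, the game has no pure Nash equilibrium.
\end{proposition}

\Prf
By (\ref{eq:hypo}), to five decimal places,
\[
\Pr(X_2<X_1)=0.50035,\qquad \Pr(X_3<X_2)=0.50144,\qquad \Pr(X_1<X_3)=0.50037 .
\]
As $\tau\to\infty$, $P_j(\{i\})$ tends to $\Pr(X_j<X_i)$. So for large $\tau$, Lemma~\ref{lem:rival} applies with $K=1$.
\endpf

Stable sets still let the source meet a delivery target. Let $D(A)=1-Q_A(\tau)$ be the delivery probability. For a $K$-stable set $A$ and any set $O$, the usual marginal-value argument \cite{vetta} gives
\[
D(O)\le D(A)+\sum_{i\in O\setminus A}Q_A(\tau)F_i(\tau)
\le D(A)+\sum_{i\in O\setminus A}P_i(A)\le D(A)+\sum_{i\in O}c_i .
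\]
Suppose that some set $O$ with total energy $\mathcal E=\sum_{i\in O}g_i\tau$ exceeds the target by $\varepsilon>0$. The source can run the sweep with the common reward $r=\mathcal E/(n_s\varepsilon)$, and then raise the reward of the relays that joined to $15r$. Under Assumption I, the outcome meets the target and is an exact equilibrium for these two reward levels.

\section{Discussion of Assumptions, Limitations and Open Problems}\label{sec:discuss}

{\noindent\bf Constants}: We have not determined the optimal constants. Under Assumption I, the best $K$ lies in $[\varphi,15]$ for arbitrary sets and in $[3,15]$ for outcomes of calling orders. It may be much smaller for particular mobility models. The examples of Proposition~\ref{prop:lower} and Theorem~\ref{thm:cycle} use delivery times that resemble timetables.

{\noindent\bf Dependence}: Theorem~\ref{thm:mix} is an existence statement and provides no calling order. We do not claim that its dependence on $d$ is optimal. Our results do not settle the question of \cite{fgh} for arbitrary dependence. They also do not cover epidemic routing, where the delay of one relay depends on which others are active.

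{\noindent\bf Information}: To compute its index, a relay needs its own $F_i$ and $c_i$ and the successive curves $Q_A$. It needs nothing about the other silent relays. The sweep is nonetheless a coordinated set-up phase. It assumes that indices are reported truthfully and that relays answer their calls myopically. We have not addressed strategic reporting.

\section{Conclusion}\label{sec:concl}

Heterogeneous mobility can remove the pure equilibria of the first-to-deliver game, and no fixed amount of hysteresis guarantees that threshold switching settles. For independent, continuous delivery times, however, the instability is bounded by a constant. One sweep of the time axis wakes the relays in an order that leaves no silent relay wishing to join and leaves every active relay at least one fifteenth of its cost.

\end{document}
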